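# Spare Trains in Demand-Driven Metro Scheduling: A Square-Root Threshold for Lines with Sidings

Claude

*Autonomous unpublished manuscript*

## Abstract

In direct timetabling, metro trains are scheduled one by one and may short-turn, so as to minimize the waiting time of a known demand. We ask how many spare trains a polynomial-time algorithm needs to match the best schedule for a fleet of $\Psi$ uncapacitated trains on a discrete horizon. Suppose that the turning stations have sidings where trains may idle freely. Suppose also that their number and the ratio between round-trip times are bounded, and that every round trip lasts at least $2\Psi$ time-steps. We give an algorithm that loses no waiting time and uses $O(\sqrt\Psi)$ spare trains, for any demand and any horizon. The exponent is optimal: with $\Psi^{1/2-\varepsilon}$ spare trains the task is NP-hard, even on eight stations. If idling is instead limited by a bound given in the input, as in the direct timetabling problem with a root station, the task is NP-hard even with $\Psi^{1-\varepsilon}$ spare trains. The same three bounds hold for finding a schedule that respects a maximum waiting time.

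**Keywords:** Metro scheduling, Short-turning, Demand-driven, Resource augmentation, Computational complexity

## 1. Introduction

A metro operator with a fixed fleet can shorten passenger waits by timing departures to the demand, and by turning trains before the terminal so that they come back sooner. The two measures are difficult to plan together. The destination of a train determines whom it can carry, and also when it is available again.

Barrena et al. (2014) give exact formulations for non-periodic timetables under dynamic demand. Yang et al. (2020) add flexible short-turning and apply Lagrangian relaxation. Schettini et al. (2022a) schedule every train individually, in what they call the direct timetabling problem. Schettini et al. (2022b) study the variant with a root station (DTPR), in which no short-turn may skip a designated station and trains idle only after turning, for a limited time. Their Benders algorithm treats lines with up to 20 stations and 100 time-steps, and they single out efficient methods for larger instances as the next need. Schettini et al. (2023) develop a metaheuristic for a capacitated version.

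Worst-case results exist for neighboring problems. Caprara et al. (2002) prove NP-hardness of a timetabling problem whose difficulty lies in track conflicts. Daudet & Meunier (2017) approximate waiting times for capacitated shuttles on a single route. When the shuttles return, their general algorithm is exponential in the fleet size. For direct timetabling, we know of no earlier hardness proof and no polynomial-time algorithm with a performance guarantee.

In this paper, we measure an algorithm by the number of *spare trains* it needs to serve the passengers as well as an optimal schedule with $\Psi$ trains. Our contributions are the following:

1) A polynomial-time algorithm that needs $O(\sqrt\Psi)$ spare trains (Theorem 1). It applies with or without a root station. It assumes sidings, a bounded number of turning stations, a bounded ratio of round-trip times, and round trips of at least $2\Psi$ time-steps.
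2) A proof that, under the same assumptions, the exponent $1/2$ cannot be lowered unless P = NP (Theorem 2).
3) A proof that, under the idling limit of the DTPR, no exponent below 1 is possible unless P = NP (Theorem 3).

The square root comes from a trade-off. We cut a fractional timetable into blocks of about $b$ departures, and make each block integral at the cost of a constant number of extra trips. These trips occupy $O(\Psi/b)$ trains. Departures also shift within a block, which occupies $O(b)$ trains.

Several ingredients are known. Equivalent time is taken from Schettini et al. (2022b), and fleet sizes are computed with the deficit functions of Ceder & Stern (1981). One of our pricing recursions follows the interval dynamic program for aggregation on a chain (Bienkowski et al., 2013). The rounding uses a theorem of Stromquist & Woodall (1985) and adapts the halving method of Alon & Graur (2020). It is related to Shapley–Folkman bounds on duality gaps (Aubin & Ekeland, 1976). Those bounds grow with the number of linking constraints, which here grows with the horizon.

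Section 2 defines the problem and a pattern-based relaxation. Section 3 presents the algorithm, Section 4 the lower bounds, and Section 5 our conclusions. All proofs are collected in the Appendix.

## 2. The Direct Timetabling Problem with Spare Trains

### 2.1. Runs and Schedules

Stations $1,\dots,m$ lie at integer positions $p_1<\dots<p_m$. Travel from $i$ to $j$ takes $\tau_{i,j}=|p_i-p_j|$ time-steps. Trains can turn at $k$ *turning stations*, which include both terminals, and a turn takes $\rho$ time-steps.

A *route* is an ordered pair of distinct turning stations whose stretch of line, ends included, contains the root $r$. We also allow lines without a root. Then every such pair is a route, and $r$ is an arbitrary reference station. Let $\kappa\le k^2/2$ be the number of routes in each direction $\gamma\in\{-1,1\}$. The round trip of route $(a,a')$ lasts $2\tau_{a,a'}+2\rho$. Let $\ell$ and $L$ be the shortest and longest round trips, and let $R=\lceil L/\ell\rceil$.

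A *run* is a trip along a route. A run in direction $\gamma$ with *equivalent time* $t\in\mathbb Z$ visits each station $i$ of its route at real time $t+\gamma(p_i-p_r)$. A *full run* joins the two terminals.

A *schedule* gives each train a sequence of runs in alternating directions. Each run starts where the previous one ended, between $\rho$ and $\rho+\beta$ time-steps later. The runs must be *separated*: two runs with the same direction and equivalent time share no station. We distinguish two operating regimes.

1) **Sidings.** Here $\beta=\infty$, and an idle train obstructs no other train.
2) **Bounded idling.** Here $\beta$ is finite and part of the input, as in the DTPR. The DTPR also forbids a train to pass one that idles at an intermediate station. Our result for this regime holds with or without that rule.

### 2.2. Passengers and Spare Trains

Trains have unlimited capacity. A passenger has an origin, a destination and an equivalent arrival time $t$. The passenger travels on runs in the direction of the destination, whose equivalent times are nondecreasing and at least $t$. The waiting time is $t'-t$, where $t'$ is the earliest possible equivalent time of the last run used.

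A schedule is *feasible* if nobody waits more than $g$ time-steps. Let $\mathrm{OPT}(\Psi)$ be the least total waiting time of a feasible schedule with $\Psi\ge1$ trains, or $\infty$ if there is none.

Let the horizon $T$ extend from $L$ time-steps before the first arrival to $g+L$ time-steps after the last, and let $h=|T|$. Some optimal schedule has all its equivalent times in $T$. Indeed, we may delete the runs that a train makes before first carrying a passenger and after last doing so. As usual for time-indexed models, polynomial time means polynomial in $m$, $h$ and the encoding length of the demand.

Given an instance with $\mathrm{OPT}(\Psi)<\infty$, we consider two tasks with $s$ spare trains. The *feasibility task* asks for a feasible schedule with at most $\Psi+s$ trains. The *matching task* also requires total waiting time at most $\mathrm{OPT}(\Psi)$.

### 2.3. Pattern-Based Formulation

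Consider a line with sidings, and let $x\ge0$ assign weights to finitely many runs. Fix a turning station $a$, a direction $\gamma$ and a real time $\sigma$. Let $\mathrm{Out}_{a,\gamma}(x,\sigma)$ be the weight of the runs of direction $\gamma$ that start at $a$ by time $\sigma$. Let $\mathrm{In}_{a,\gamma}(x,\sigma)$ be the weight of the runs of direction $-\gamma$ that end at $a$ by time $\sigma-\rho$. With initial stocks $u_{a,\gamma}\ge0$, the fleet constraints are

$$\mathrm{Out}_{a,\gamma}(x,\sigma)-\mathrm{In}_{a,\gamma}(x,\sigma)\le u_{a,\gamma}\quad\forall a,\gamma,\sigma,\qquad\quad\sum_{a,\gamma}u_{a,\gamma}\le\Psi.\tag{1}$$

**Lemma 1.** *Ignoring separation, an integer vector $x$ can be operated by $\Psi$ trains if and only if it satisfies (1) for some $u$. If a rational $x$ satisfies (1), then in each direction any $\ell$ consecutive equivalent times carry weight at most $\Psi$.*

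A *pattern* for direction $\gamma$ is a separated set of runs of that direction, with equivalent times in $T$, under which no passenger of that direction waits more than $g$. Let $\Pi_\gamma$ be the set of these patterns, and let $W(\pi)$ be the total waiting time under pattern $\pi$. The relaxation is

$$[\mathbf{PL}]\qquad\min\sum_\pi W(\pi)\lambda_\pi\quad\text{s.t.}\quad\sum_{\pi\in\Pi_\gamma}\lambda_\pi=1\ \ \forall\gamma,\quad\lambda\ge0,\quad x=\sum_\pi\lambda_\pi\mathbf 1_\pi\text{ satisfies (1)}.$$

By Lemma 1, its value is at most $\mathrm{OPT}(\Psi)$.

**Lemma 2.** *Suppose that $k$ is fixed, or that the line has its root at a terminal. In polynomial time one can either find an optimal solution of PL with polynomially many positive entries, or determine that PL is infeasible.*

## 3. A Splicing Algorithm for Lines with Sidings

### 3.1. Splicing Patterns

A full run serves everybody who is waiting in its direction. After it, we can switch from one pattern to another without harming any passenger. A few well-chosen switches suffice to reproduce the average train counts of a mixture of patterns.

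Fix a solution $(\lambda,x)$ of PL and a direction. For a route $\theta$ and an interval $I$, let $x_\theta(I)$ be the weight of the runs on $\theta$ with equivalent time in $I$.

**Lemma 3.** *Let $I\subseteq T$ be an interval of at most $\ell$ equivalent times. There is a separated set of runs in $I$, consisting of at most $c$ full runs, called closing runs, and of further runs, called ordinary runs, such that:*

*1) these runs serve each passenger arriving in $I$ within $g$ time-steps, and the total waiting time of these passengers is at most its average under $\lambda$;*

*2) each route $\theta$ has at most $x_\theta(I)$ ordinary runs;*

*3) there are at least $\sum_\theta x_\theta(I)-ck$ ordinary runs.*

*For fixed $k$, such a set with $c=1+4\kappa(\kappa+1)$ can be found in polynomial time. For arbitrary $k$, the same holds with $c=1+\kappa\lceil\log_2\ell\rceil$.*

### 3.2. Restoring the Circulation

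The small shortfalls allowed by Lemma 3 could accumulate over the horizon and leave trains at the wrong stations. Algorithm 1 prevents this with empty runs. Set

$$b=\lceil\sqrt\Psi\,\rceil,\qquad s_0=16(k^2+R)\,bc.$$

Cut the integers into consecutive *rounds* of $\ell$ equivalent times. Let $X_\theta(n)$ be the weight under $x$ of route $\theta$ up to the end of round $n$.

**Algorithm 1.**

1. If $\Psi+s_0>\ell$, operate $L$ trains on the full line, one time-step apart, and stop.
2. Solve PL. If it is infeasible, report this and stop.
3. In each direction, scan the part of each round that lies in $T$. End a *block* whenever its weight reaches $b$, and at the end of the scan. Apply Lemma 3 to each block.
4. If route $\theta$ has $N$ ordinary runs in round $n$, give it $\lfloor X_\theta(n)\rfloor-\lfloor X_\theta(n-1)\rfloor-N$ *balancing runs* in round $n+1$.
5. For each closing run in round $n$, add a full *return run* in the opposite direction in round $n+R+1$.
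6. Give each balancing or return run an equivalent time of its round that no other run of its direction uses. Assign trains by Lemma 1.

**Theorem 1.** *Consider a line with sidings, with or without a root, and let $\Psi\le\ell/2$. Algorithm 1 either certifies that $\mathrm{OPT}(\Psi)=\infty$, or returns a feasible schedule with total waiting time at most $\mathrm{OPT}(\Psi)$ and at most $\Psi+2Rs_0$ trains. In particular:*

*1) for fixed $k$, it runs in polynomial time with $O(R^2\sqrt\Psi)$ spare trains;*

*2) for arbitrary $k$ and a root at a terminal, it runs in polynomial time with $O(k^3R^2\sqrt\Psi\log\ell)$ spare trains.*

Let $\Psi^*\le\ell/2$ be the smallest fleet that keeps every wait within $g$. For fixed $k$ and $R$, trying $\Psi=1,2,\dots$ yields a feasible schedule with $\Psi^*+O(\sqrt{\Psi^*})$ trains.

## 4. Lower Bounds on the Number of Spare Trains

Both theorems of this section hold for lines with eight stations, $r=1$, $R=2$ and $\Psi\le\ell/2$. All passengers board at station 1, and at most one arrives per time-step.

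**Theorem 2.** *Fix $\varepsilon>0$. On lines with sidings, the feasibility task and the matching task are NP-hard with $\Psi^{1/2-\varepsilon}$ spare trains. For the matching task this holds even if $g\ge\mathrm{OPT}(\Psi)$, so that $g$ plays no role.*

**Theorem 3.** *Under bounded idling, the statements of Theorem 2 hold with $\Psi^{1-\varepsilon}$ spare trains. In particular, the DTPR is strongly NP-hard.*

The reduction uses steady streams of passengers. Such a stream is best served at a constant headway, but the *phase* of the departures is free. We let the phase determine how far the trains must go, and hence when they return. A second wave of passengers checks the returns. Spare trains can pay for changes of phase, so we must show that cheating requires many changes.

### 4.1. Tiles

We start from positive integers $\alpha_0,\dots,\alpha_{n-1}\le B$ with sum $qB$. The question is whether they can be split into $q$ bins, each of sum $B$. This contains 3-Partition and is NP-complete in unary encoding (Garey & Johnson, 1979).

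There are $J=nq$ *cells* $(\mu,\nu)$, with $0\le\mu<q$ and $0\le\nu<n$. We identify a cell with its number $j=2\mu+2(q+1)\nu$. A *tile* for this cell is an integer vector $(f_W,f_S,f_E,f_N)$ with

$$(f_W,f_E)\in\{(\alpha_\nu,\alpha_\nu),(\alpha_\nu,0),(0,0)\},\qquad0\le f_S,f_N\le B,\qquad f_W+f_S=f_E+f_N.$$

Thus item $\nu$ moves east until it joins a bin, whose content moves north. A cell has at most $w=3(B+1)$ tiles. Assign a tile to each phase $\varphi\in\{1,\dots,w\}$ of cell $j$, using every tile, and put

$$(\xi_1,\xi_2,\xi_3,\xi_4)(j,\varphi)=(B-f_W,\ B-f_S,\ f_E,\ f_N).$$

These four numbers are nonnegative and sum to $2B$.

Let $Q=2(q+1)n$, $Z=3Q$ and $(o_1,o_2,o_3,o_4)=(Q,\,Q+1,\,Q+2,\,Q+2q+3)$. Given a phase $\varphi_j$ for each cell, define for each integer $z$

$$y_z=\sum_{j+o_i=z}\xi_i(j,\varphi_j),\qquad e_z=y_z-y_z^*.$$

The *target* $y^*_z$ is $B-\alpha_\nu$ if $z=j+o_1$ for a cell $(0,\nu)$, and $0$ if $z=j+o_3$ for a cell $(q-1,\nu)$. It is $B$ for all other $z$ of the form $j+o_i$, and $0$ elsewhere.

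**Lemma 4.** *For every choice of phases, $\sum_ze_z=0$, and $e_z=0$ unless $Q\le z\le Z-3$. Some choice gives $e=0$ if and only if the partition exists.*

### 4.2. The Line and the Demand

*Tick* $t$ consists of time-steps $14t,\dots,14t+13$. Passengers arrive only at the first time-step of a tick. Let $P=25Bw^2$, and let $M$ and $G\ge(M+1)P$ be integer parameters. *Slot* $z$ consists of ticks $zG+1,\dots,(z+1)G$. Each slot begins with *periods* $1,\dots,M+1$, of $P$ ticks each.

All eight stations are turning stations, and $r=\rho=1$. Stations $2,\dots,8$ have the *offsets*

$$0,\quad Q,\quad Q+1,\quad Q+2,\quad Q+3,\quad Q+2q+3,\quad Q+2q+4.$$

If station $i$ has offset $o$, then $\tau_{1,i}=7(Z+o)G+i-2$. Its round trip therefore lasts between $(Z+o)G$ and $(Z+o)G+1$ ticks. All offsets are at most $Z-2$, so $R=2$. A train that leaves in slot $j$ for offset $o$ has *return index* $j+o$.

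**First wave.** Cell $j$ has a *stream*, with one passenger at each of the first $MP-w+1$ ticks of slot $j$. Each of periods $1,\dots,M$ of this slot begins with $2Bw$ *frames* of $4w$ ticks. For each $i$ and $\varphi$, exactly $\xi_i(j,\varphi)$ of these frames have type $(i,\varphi)$.

In a frame of type $(i,\varphi)$, the passengers at its ticks $w+\varphi$ and $w+\varphi+1$ travel to offset $o_i+1$. The passenger at its tick $2w+\varphi$ travels to offset $o_i$. All other passengers travel to offset $0$.

The *regular service* with phase $\varphi_j$ dispatches trains at the start of ticks $\varphi_j,\varphi_j+w,\dots$ of slot $j$, throughout its first $M$ periods. Each train goes to the farthest destination of those waiting.

In a frame of type $(i,\varphi)$, exactly two trains go beyond offset $0$. The first goes to $o_i+1$. The second goes to $o_i+1$ if $\varphi=\varphi_j$, since a departure then separates the two adjacent passengers. Otherwise it goes to $o_i$.

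Take one period of every stream. Let $n^0_z$ be the number of trains that would have return index $z$ if the second train of every frame stopped at $o_i$. This number does not depend on the phases. Put $d_z=n_z^0-y_z^*+y_{z-1}^*$. The actual number of trains with return index $z$ is

$$n_z^0-y_z+y_{z-1}=d_z-e_z+e_{z-1}.\tag{2}$$

**Second wave.** For $0\le z<Z$ and $1\le p\le M$, period $p+1$ of slot $Z+z$ contains $d_z$ passengers for offset $0$. They arrive at its ticks $1,w+1,2w+1,\dots$

Finally, set $\Psi_0=JMP/w$ and $W_0=JMP(w-1)/2$.

**Lemma 5.** *We have $0\le d_z\le P/w$, so the second wave is well defined. If the partition exists, there is a schedule with $\Psi_0$ trains in which the total wait is at most $W_0$ ticks and each wait is at most $w-1$ ticks. Its trains idle only at station 1, for at most $2P$ ticks.*

### 4.3. Defects

Consider any schedule with $F$ trains that serves all passengers. Round each wait down to whole ticks, and let $W$ be the total.

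For each tick of a stream other than its last, if some runs leave station 1 in that tick, *mark* one that goes farthest. Cutting after each marked tick divides the stream into *groups* of consecutive passengers. The number of *defects* is $D=D_1+D_2+D_3+D_4$, where:

- $D_1$ is the sum of $|v-w|$ over all groups, $v$ being the size of the group;
- $D_2$ counts the passengers whose group ends with a marked run that stops short of their destination;
- $D_3$ counts the second-wave passengers who wait at least $w$ ticks;
- $D_4$ counts the trains that operate no marked run.

**Lemma 6.** *We have $D\le2(W-W_0)+w^2(F-\Psi_0+3J)$. If every wait is less than $w$ ticks, then also $D\le2w^2(F-\Psi_0+3J)$.*

**Lemma 7.** *If the partition does not exist, then $M\le8ZJP(D+1)^2$.*

The fleet $\Psi_0$ is proportional to $M$, so the square in Lemma 7 gives the exponent in Theorem 2. For Theorem 3 we interleave many copies of the demand. The idling limit prevents the copies from sharing spare trains.

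## 5. Concluding Remarks

Under the assumptions of Theorem 1, with $k$ and $R$ bounded, optimal waiting time can be reached in polynomial time with $O(\sqrt\Psi)$ spare trains. No smaller exponent is possible unless P = NP. The two operating assumptions of the DTPR play different roles. The square-root guarantee holds with or without the root station, whereas the idling limit rules out every exponent below 1.

The results are asymptotic. The constant in Theorem 1 grows quickly with $k$, and we have not implemented the algorithm. It does not cover train capacities, or idle trains that block the track. We leave open whether $\varepsilon\Psi$ spare trains suffice under bounded idling. We also leave open how many are needed when $g$ is not binding and a small relative loss in waiting time is accepted.

## Appendix: Proofs

### Proof of Lemma 1

Given an assignment of trains, let $u_{a,\gamma}$ count those whose first run starts at $a$ in direction $\gamma$. Every other such departure follows its own arrival, so (1) holds. Conversely, place $\lfloor u_{a,\gamma}\rfloor$ trains in each stock and process the departures chronologically. By (1) and integrality, a train is always available.

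Suppose that a train makes a run at equivalent time $t$, followed by an opposite run on route $(a,a')$. Its next run has equivalent time at least $t+2\tau_{a,a'}+2\rho\ge t+\ell$. Hence a train makes at most one run per direction in $\ell$ consecutive equivalent times.

For rational $x$, choose an integer $N$ such that $Nx$ is integral. Then $Nx$ can be operated by $N\Psi$ trains, and dividing by $N$ gives the claim. □

### Proof of Lemma 2

The dual of PL has polynomially many variables, since only $O(h)$ values of $\sigma$ matter. A polynomial separation algorithm for the dual lets the ellipsoid method solve PL using polynomially many columns (Grötschel et al., 1988). Separation asks for a pattern that minimizes its waiting time plus given prices, of either sign, of its runs. Below, a wait longer than $g$ costs $\infty$.

*Fixed $k$.* The turning stations divide the line into sections, which we number in the direction of travel. A passenger needs consecutive sections $i,\dots,j$ and does best by taking each at the first opportunity.

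Let $A_t(i,j)\in T\cup\{\infty\}$ be the resulting completion time when starting at $t$. Beyond $T$, all entries are $\infty$. If the runs at time $t$ cover sections $i,\dots,j$, then $A_t(i,j)=t$. Otherwise $A_t(i,j)=A_{t+1}(i',j)$, where $i'\ge i$ is the first uncovered section.

Thus $A_{t+1}$ and the runs chosen at $t$ determine $A_t$, which determines the waits of the passengers arriving at $t$. We obtain a shortest path problem in an acyclic graph, with at most $(h+1)^{k^2}$ states per time-step and $2^\kappa$ choices per state.

*Root at a terminal.* The routes of one direction are nested. Number them by *depth* $1,\dots,k-1$. The depth of a passenger is the least depth of a route containing the journey. The wait ends with the first run of at least that depth.

For $t<t'$, let $V(t,t',d)$ be the least cost of choosing runs of depth at most $d$ strictly between $t$ and $t'$. The cost includes the waits of the passengers of depth at most $d$ arriving in $(t,t']$, where those left over are served at $t'$. Let $U(t,t',d)$ be $V(t,t',d-1)$ plus the cost of serving at $t'$ all passengers of depth exactly $d$ arriving in $(t,t']$.

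We have $V(t,t',0)=0$. Conditioning on the first run of depth $d$ gives

$$V(t,t',d)=\min\Big\{U(t,t',d),\ \min_{t<v<t'}\big[U(t,v,d)+\mathrm{price}(v,d)+V(v,t',d)\big]\Big\}.$$

Take $d=k-1$, with $t$ and $t'$ just outside $T$. Service at this $t'$ costs $\infty$, so the value is that of the best pattern. □

### Proof of Lemma 3

For a pattern $\pi$ and $t\in I$, define $f_\pi(t)\in\mathbb R_+^{\kappa+1}$. Its first $\kappa$ coordinates indicate the routes that $\pi$ operates at $t$. Its last coordinate is the total wait under $\pi$ of the passengers arriving at $t$. Let $\bar f=\sum_\pi\lambda_\pi\sum_{t\in I}f_\pi(t)$.

A *plan* partitions $I$ into at most $c$ intervals, called pieces. Each piece has one pattern for all its time-steps but the last, and a probability distribution on patterns for its last time-step. We require that the sum over $I$ of the expected vectors $f_\pi(t)$ equals $\bar f$ in the first $\kappa$ coordinates, and is at most $\bar f$ in the last.

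*A plan suffices.* Put a closing run at the last time-step of each piece. At its other time-steps, copy the runs of its pattern as ordinary runs. The result is separated.

Consider a passenger arriving in the piece. If the pattern completes the journey before the last time-step, the same runs are still available. Otherwise the closing run completes it no later than the pattern does. Passengers arriving at the last time-step do not wait. This proves 1). The ordinary runs omit only the expected runs at the last time-steps, of which there are at most $k$ per piece. This proves 2) and 3).

*A plan with $c=1+4\kappa(\kappa+1)$.* We use the following theorem of Stromquist & Woodall (1985). Given $N$ finite non-atomic measures on an interval and $\eta\in[0,1]$, some union of at most $N$ subintervals carries exactly the fraction $\eta$ of each measure.

Among the convex combinations of the patterns in the support of $\lambda$ that have the same route counts on $I$, minimize the last coordinate. A basic optimal solution uses at most $\kappa+1$ patterns. View each $f_\pi$ as a step function, with value $f_\pi(t)$ on $(t-1,t]$.

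We merge these patterns one at a time. Suppose that $f$ represents those merged so far, and that the next pattern $\pi$ has relative weight $\eta$. Apply the theorem to the $2(\kappa+1)$ coordinates of $f$ and $f_\pi$, and replace $f$ by $f_\pi$ on the resulting set. The new integral is $(1-\eta)\int f+\eta\int f_\pi$. The merge adds at most $4(\kappa+1)$ points at which the pattern changes.

After at most $\kappa$ merges, end a piece at each $t$ for which $(t-1,t]$ contains such a point, and at the end of $I$. The distribution at $t$ is given by the shares of the patterns in $(t-1,t]$. This is a plan. For fixed $k$ we can find one by enumerating the pieces and their patterns, and solving a linear program for the distributions.

*A plan with $c=1+\kappa\lceil\log_2\ell\rceil$.* Start with $I$ as the only *active* interval, carrying the distribution $\lambda$. In each stage, halve every active interval that has more than one time-step. Both halves inherit its distribution.

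Then reoptimize the distributions of all active intervals over the support of $\lambda$, minimizing their total expected wait while preserving their $\kappa$ total expected route counts. With $N$ active intervals, a basic optimal solution has at most $N+\kappa$ positive entries. Hence at most $\kappa$ intervals carry more than one pattern, and only these remain active.

After $\lceil\log_2\ell\rceil$ stages, all active intervals are single time-steps. Each stage adds at most $\kappa$ intervals, so we have a plan. □

### Proof of Theorem 1

If Step 1 applies, nobody waits. Moreover $\ell<2s_0$, because $\Psi\le\ell/2$, so $L\le R\ell<2Rs_0$. Assume from now on that $\Psi+s_0\le\ell$ and that PL is feasible.

*The runs can be placed.* Fix a direction. By Lemma 1, a round has weight at most $\Psi$. It therefore has at most $\Psi/b+1\le2b$ blocks, each of weight at most $b+k$. By Lemma 3, it has at most $2bc$ closing runs, and its number of ordinary runs falls short of its weight by at most $2bck$.

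The numbers in Step 4 are nonnegative, since

$$N\le\lfloor X_\theta(n)-X_\theta(n-1)\rfloor\le\lfloor X_\theta(n)\rfloor-\lfloor X_\theta(n-1)\rfloor.$$

They sum to at most $2bck+\kappa$ per round. A round thus contains at most $\Psi+4bc+2bck+\kappa\le\Psi+s_0\le\ell$ runs of this direction. Step 6 can therefore be carried out, and the runs are separated.

*Waiting time.* Every passenger arrives in some block, and additional runs never lengthen a wait. By Lemma 3, the schedule is feasible and its total wait is at most the value of PL.

*Closing and return runs.* One train can make two opposite full runs in succession if their equivalent times differ by at least $L$. A train that makes a closing run in round $n$ can therefore make its return run, and then any closing run of the original direction from round $n+2R+2$ onwards. Over both directions, $2(2R+2)\cdot2bc\le16Rbc$ trains suffice.

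*Ordinary and balancing runs.* Let $x'$ be their incidence vector, and fix $a$, $\gamma$ and $\sigma$. Each of Out and In counts the runs, on at most $k$ routes of one direction, up to a single equivalent time. Suppose that this time lies in round $n$.

For Out, consider the ordinary runs of the rounds before $n$, together with the balancing runs up to round $n$. On route $\theta$ they number $\lfloor X_\theta(n-1)\rfloor$. In the completed blocks of round $n$, the ordinary runs of a route do not exceed its weight. The current block has at most $b+k$ ordinary runs. Hence

$$\mathrm{Out}_{a,\gamma}(x',\sigma)\le\mathrm{Out}_{a,\gamma}(x,\sigma)+b+k.$$

For In, all balancing runs that belong to rounds up to $n-2$ are already counted. Those rounds leave a shortfall below 1 per route. Round $n-1$ and the completed blocks of round $n$ leave at most $4bck$ in total, and the current block leaves at most $b+k$. Hence

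$$\mathrm{In}_{a,\gamma}(x',\sigma)\ge\mathrm{In}_{a,\gamma}(x,\sigma)-(4bck+b+2k).$$

It suffices to raise each of the at most $2k$ stocks by $4bck+2b+3k\le8bck$. By Lemma 1, $\Psi+16k^2bc$ trains can operate $x'$. In total we use at most $\Psi+s_0$ trains.

Statements 1) and 2) follow from Lemma 2 and the two values of $c$ in Lemma 3. For a root at a terminal, $\kappa=k-1$. □

### Proof of Lemma 4

The even numbers of the form $j+o_i$ are $Q+2\mu+2(q+1)\nu$, with $0\le\mu\le q$ and $0\le\nu<n$. Such a number receives $B-f_W$ from cell $(\mu,\nu)$ and $f_E$ from cell $(\mu-1,\nu)$, whenever these cells exist.

The odd numbers of this form are $Q+1+2\mu+2(q+1)\nu$, with $0\le\mu<q$ and $0\le\nu\le n$. Such a number receives $B-f_S$ from cell $(\mu,\nu)$ and $f_N$ from cell $(\mu,\nu-1)$.

All these numbers are distinct and lie between $Q$ and $2Q+2q-1\le Z-3$. Their targets sum to $(nqB-qB)+q(n+1)B=2BJ=\sum_zy_z$.

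Thus $e=0$ says that adjacent tiles agree, that row $\nu$ starts with $\alpha_\nu$ and ends with $0$, and that each column starts with $0$ and ends with $B$. Each item then joins exactly one column, and each column receives a total of $B$. Conversely, a partition defines such tiles. □

### Proof of Lemma 5

If $y_z^*>0$, then $z=j+o_i$ for some cell $j$ and some $i\ne3$. One of the tiles $(0,0,0,0)$ and $(0,B,0,B)$ has $\xi_i=B$. Hence $n_z^0\ge B\ge y_z^*$, and $d_z\ge0$ for all $z$.

For $z<Q$, only cell $j=z$ can contribute, and $d_z=n_z^0\le P/w$. For $z\ge Q$, offset $0$ contributes nothing. Each of the six positive offsets contributes at most $4Bw$ trains, from a single cell. Hence $d_z\le24Bw+B\le P/w$.

If the partition exists, choose phases with $e=0$ and run the regular services. They use $\Psi_0$ trains. The passengers of one train have distinct waits in $\{0,\dots,w-1\}$, so the total is at most $\Psi_0w(w-1)/2=W_0$.

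Let every train return without idling. By (2), exactly $d_z$ of the trains dispatched in periods numbered $p$ have return index $z$. They become ready at station 1 between the start of period $p$ and the start of period $p+1$ of slot $Z+z$. They take the $d_z$ passengers of the latter period on arrival, after idling at most $2P$ ticks.

All departures from station 1 are at the starts of distinct ticks. Trains returning from the same station arrive at distinct times. Those returning from station $i$ arrive at a time congruent to $2i-3$ modulo 14, and these residues are distinct. Hence the runs are separated. □

### Proof of Lemma 6

Two departures of one train from station 1 are at least $ZG$ ticks apart. The marked runs therefore use distinct trains. There are $F_1=F-D_4$ marked runs and $F_1+J$ groups, and the group sizes sum to $J(MP-w+1)$.

Nobody leaves before the last tick of their group, so a group of size $v$ waits at least $v(v-1)/2$. Each passenger counted by $D_2$ or $D_3$ adds at least one more tick. We have

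$$v(v-1)=(v-w)^2+(2w-1)v-w^2,$$
$$(2w-1)J(MP-w+1)\ge2W_0+w^2\Psi_0-2w^2J.$$

Summing over the groups gives

$$2W\ge D_1+D_2+D_3+2W_0-w^2(F_1-\Psi_0+3J).$$

Substituting $F_1=F-D_4$ proves the first claim.

Now suppose that all waits are less than $w$. Then $D_3=0$ and all groups have size at most $w$, so

$$D_1=w(F_1+J)-J(MP-w+1)\le w(F_1-\Psi_0+2J).$$

A passenger counted by $D_2$ leaves between 1 and $w-1$ ticks after the end of their group. The next group ends no later than that departure, so its size is below $w$. Hence $D_2\le wD_1$, and

$$D\le w(w+1)(F_1-\Psi_0+2J)+D_4\le2w^2(F-\Psi_0+3J).\qquad\square$$

### Proof of Lemma 7

*Clean periods.* Call $p\in\{1,\dots,M-1\}$ *clean* if, in every stream, each group that meets period $p$ has size $w$ and contains no passenger counted by $D_2$. A group of size $v\ne w$ meets at most $2|v-w|$ periods, and a group of size $w$ meets at most two. So at most $2D+1$ indices in $\{1,\dots,M\}$ are not clean, counting $M$.

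If the last group of a stream has size $w$, it lies in period $M$. Every group that meets a clean period therefore ends with a marked run. In a clean period, the marked ticks of each stream are those of a regular service, and each marked run goes at least as far as in that service. Consecutive clean periods have the same phases.

Let $e(p)$ be the vector $e$ given by the phases of period $p$. If $p$ is not clean, use arbitrary phases.

*Counting returns.* Fix $0\le z<Z$ and $0\le p\le M$. By the end of period $p+1$ of slot $Z+z$, the number of second-wave arrivals is

$$N=M\sum_{z'<z}d_{z'}+p\,d_z.$$

All but at most $D_3$ of these passengers leave in the $w$ ticks starting with their arrival. These windows are disjoint, and they end by the end of that period. The runs concerned lie in slots $Z,\dots,2Z-1$, so they use distinct trains. At least $N-D$ of these trains have operated a marked run.

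A train whose marked run lies in period $p'$ and has return index $z'$ cannot leave again before period $p'$ of slot $Z+z'$. Each of the above trains therefore has $z'<z$, or else $z'=z$ and $p'\le p+1$.

The indices $p'$ that are not clean, together with $p'=p+1$, account for at most $(2D+2)JP$ marked runs. For any other $p'$, the marked runs go at least as far as in the regular services. Summing (2), the number of qualifying runs is then at most

$$\sum_{z'\le z}d_{z'}-e_z(p')\quad\text{if }p'\le p,\qquad\qquad\sum_{z'<z}d_{z'}-e_{z-1}(p')\quad\text{if }p'>p.$$

These expressions are nonnegative for every choice of phases, so we may sum them over all $p'\in\{1,\dots,M\}$. Define

$$H(z,p)=\sum_{p'\le p}e_z(p')+\sum_{p'>p}e_{z-1}(p').$$

We obtain $N-D\le N-H(z,p)+(2D+2)JP$, and hence

$$H(z,p)\le\Delta:=3JP(D+1).$$

By Lemma 4, $\sum_{z=0}^{Z-1}H(z,p)=0$ for each $p$. All values of $H$ therefore lie in $[-(Z-1)\Delta,\Delta]$.

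*Clean stretches are short.* On a stretch of consecutive clean indices, $e(p)$ is constant. It is nonzero by Lemma 4. Let $z$ be the least index with $e_z\ne0$. Throughout the stretch,

$$H(z,p)-H(z,p-1)=e_z-e_{z-1}=e_z$$

is a fixed nonzero integer. The stretch thus has length at most $Z\Delta$. Every maximal stretch is followed by an index that is not clean, so

$$M\le(2D+1)(Z\Delta+1)\le8ZJP(D+1)^2.\qquad\square$$

### Proof of Theorems 2 and 3

We may assume that $\varepsilon<1/2$ and that $1/\varepsilon$ is an integer. For integers $M$ and $C$ chosen below, set

$$\Gamma=(M+1)P+CW_0+4P+2,\qquad G=C\Gamma,\qquad\Psi=C\Psi_0.$$

Superimpose $C$ copies of the demand, delaying copy $i\in\{0,\dots,C-1\}$ by $i\Gamma$ ticks. Note that $\Psi\le ZG\le\ell/2$. For the feasibility task let $g=14(w-1)$, and for the matching task let $g=14CW_0$.

Call a schedule *good* if its total wait is at most $14CW_0$ time-steps, or if each wait is at most $14(w-1)$ time-steps.

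Suppose that the partition exists. The $C$ shifted schedules of Lemma 5 together use $\Psi$ trains and meet both conditions. Their departures lie in distinct ticks, so they are separated by the argument of that lemma. Any solution of either task is then good.

Goodness can be checked in polynomial time. It remains to choose $M$ and $C$ polynomially bounded such that, without a partition, no good schedule exists with the allowed number of trains.

*Theorem 2.* Take $C=1$. By Lemma 6, a good schedule with at most $\Psi+\Psi^{1/2-\varepsilon}$ trains satisfies

$$D+1\le2w^2\big(\Psi_0^{1/2-\varepsilon}+3J\big)+1\le9w^2JP\,M^{1/2-\varepsilon}.$$

Without a partition, Lemma 7 gives $M^{2\varepsilon}\le648Zw^4J^3P^3$. This fails for $M=(648Zw^4J^3P^3)^{1/\varepsilon}$.

*Theorem 3.* Take

$$\beta=28P,\qquad M=8ZJP(8w^2J+1)^2,\qquad C=\Psi_0^{1/\varepsilon}+1.$$

The schedules of Lemma 5 respect this idling limit and never idle at an intermediate station. The formulation of Schettini et al. (2022b) also keeps trains in service throughout the horizon. To meet this convention, precede the first run of each train by an empty round trip to station 2 that ends exactly when needed, and end the horizon with slot $2Z-1$.

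Suppose that there is no partition, and consider a good schedule. No wait exceeds $CW_0$ ticks. Assign each passenger to the first departure from station 1 that reaches their destination. All these departures lie in ticks $1,\dots,2ZG$. Modulo $G$, those used by copy $i$ lie in

$$[\,i\Gamma+1,\ i\Gamma+(M+1)P+CW_0\,].$$

Cyclically, these ranges are at least $4P+3$ ticks apart.

A train leaves station 1 at most twice in ticks $1,\dots,2ZG$. Between two such departures it idles twice, for at most $2P$ ticks each time. The two departure ticks therefore differ by a multiple of $G$ plus a number between $0$ and $4P+1$. Hence no train serves two copies.

Let $F_i$ be the number of trains serving copy $i$, and let $W_i$ be the total wait of that copy in whole ticks. Lemmas 6 and 7 apply to each copy and its trains. Lemma 7 gives at least $8w^2J$ defects per copy.

If each wait is at most $w-1$ ticks, the second bound of Lemma 6 gives $F_i\ge\Psi_0+1$ for every $i$. Otherwise $\sum_iW_i\le CW_0$, and we sum the inequalities

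$$2(W_i-W_0)+w^2(F_i-\Psi_0)\ge w^2,$$

which follow from the first bound. In both cases the schedule uses at least $\Psi+C$ trains. Since $C^\varepsilon>\Psi_0$, we have $C>\Psi^{1-\varepsilon}$.

All numbers in the instance are polynomially bounded, so the hardness is strong. □
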